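# Confidence intervals for inverse regression models with convolution-type operators and a limited field of view

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much of a blurred signal on $\mathbb R^d$ must be observed to obtain a confidence interval for the signal at one point. The signal is bounded and Hölder smooth, but need not be periodic or decay. The kernel is known, and its Fourier transform has no zeros and decays regularly, at an ordinary smooth or a supersmooth rate. For nonnegative kernels with power-type tails we find the minimax length up to constants, for all sample sizes and window radii simultaneously and over all sequential designs. The length is the sum of a resolution term and the mass of the kernel beyond an explicit horizon, which can lie far outside the window. Without the tail condition, we characterise the kernels for which a bounded window suffices. For ordinary smooth kernels with an exponentially decaying inverse, we identify the critical shape of convex windows of logarithmic size.

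**Keywords:** Deconvolution, Field of view, Inverse problems, Minimax confidence intervals, Quasi-analyticity.

## 1 Introduction

Let data $(z_i,Y_i)$, $i=1,\dots,N$, be generated by

$$Y_i=g(z_i)+\varepsilon_i,\qquad g=\Psi*\theta, \tag{1}$$

where $\Psi\in L^1(\mathbb R^d)$ is known, the errors are independent $\mathcal N(0,\sigma^2)$, and the design points are confined to a compact window $W$. We want a confidence interval for $\theta(0)$. In imaging, $W$ is the field of view. The scene does not end at its border, and light from outside is scattered into it.

Deconvolution theory mostly avoids this difficulty through periodicity (Cavalier and Tsybakov, 2002) or through data from the whole space (Fan, 1991). Bissantz and Birke (2009) dropped periodicity and pointed out that recovery at a single point then involves $g$ everywhere. They let the window grow and assumed that $g$ decays fast enough for the unobserved part to be negligible. Birke et al. (2010), Hildebrandt et al. (2014) and Proksch et al. (2015) use the same expanding design. These papers give sufficient conditions. They leave open whether the window has to grow, how fast it has to grow, and what can be achieved with a given window.

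We answer these questions for bounded signals of Hölder smoothness $s$ and kernels whose Fourier transform is zero-free and decays regularly. Suppose, for instance, that $\Psi$ is a supersmooth density with power-type tails. Let $h_j$ be the length scale at which the blur attenuates by about $e^{-j}$. For a window of radius $R$, the shortest honest interval has length of order

$$h_m^s+\int_{|x|>\rho}\Psi(x)\,dx,\qquad \rho=R+h_1+\dots+h_m,\qquad m\log\Big(2+\frac{mh_m}{R}\Big)\asymp\log N .$$

We call $\rho$ the *horizon*. The second term is the fraction of light scattered farther than $\rho$, and it has no counterpart in the periodic model. For the Moffat point spread function of astronomy and a fixed window, it makes the optimal length a negative power of $\log\log N$, however smooth the signal is.

The closest analytical results concern extrapolation of $g$ (Batenkov et al., 2019; Trefethen, 2020), quantitative quasi-analyticity (Bang, 1953; Nazarov et al., 2004; Koehler and Wu, 2025), and logarithmic stability for initial temperatures (Li et al., 2009; Yu and Li, 2026). Our criterion for bounded windows is a relative of classical results on weighted approximation (Koosis, 1988). To our knowledge, the matching bounds for $\theta$ are new.

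The proofs borrow the modulus of continuity of Donoho (1994), the design principle of Elfving (1952), Bang's inequality, tail algebras in the spirit of Chover et al. (1973), and Gaussian wave packets (Córdoba and Fefferman, 1978). The main step is Lemma 9. It shows that high frequencies can be deconvolved locally, although the inverse filter is exponentially large.

Section 2 contains the estimator and the assumptions, and Section 3 the main results. Section 4 treats exponentially decaying inverses and band-limited kernels. Examples follow in Section 5, and the proofs are in the appendix.

## 2 Prerequisites. Estimator, notation and assumptions

**Notation.** Let $B_r$ be the closed ball of radius $r$ about $0$. We write

$$\Phi_f(\omega)=\int f(x)e^{i\omega\cdot x}dx,\qquad \tau_f(r)=\int_{|x|>r}|f(x)|\,dx,\qquad \Phi=\Phi_\Psi,\qquad \tau=\tau_\Psi .$$

For $s>0$, the class $\Theta$ consists of all $\theta:\mathbb R^d\to[-1,1]$ whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $1$. We fix $\alpha\in(0,1/2)$ and an arbitrary $R_0>0$, and always take $N\ge2$ and $R\ge R_0$. Constants, including those implicit in $\asymp$, never depend on $N$, $R$ or $\theta$.

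Let $\mathcal L_N(W)$ be the infimum of all $L$ for which some design in $W$ and some estimator satisfy

$$P_\theta\big(|\hat\theta-\theta(0)|\le L/2\big)\ge1-\alpha\qquad\text{for all }\theta\in\Theta .$$

The design may be randomised, and $z_i$ may depend on the earlier observations.

**The estimator.** Define the modulus

$$\Delta(\epsilon,W)=\sup\{\theta(0):\ \theta\in\Theta,\ |\Psi*\theta|\le\epsilon\text{ on }W\}.$$

**Lemma 1.** *For every $\epsilon>0$ there is a signed measure $\mu$ on $W$, with total variation $\|\mu\|$, such that*

$$\sup_{\theta\in\Theta}\Big|\theta(0)-\int g\,d\mu\Big|+\epsilon\|\mu\|\le\Delta(\epsilon,W). \tag{2}$$

*Moreover, $\mathcal L_N(W)\asymp\Delta(N^{-1/2},W)$, uniformly in $W$.*

Take $\epsilon^2=(\sigma^2+\|\Psi\|_1^2)/(\alpha N)$, draw the $z_i$ independently from $|\mu|/\|\mu\|$, and put

$$\hat\theta=\frac{\|\mu\|}{N}\sum_{i=1}^N\frac{d\mu}{d|\mu|}(z_i)\,Y_i, \tag{3}$$

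with $\hat\theta=0$ if $\mu=0$. The interval $\hat\theta\pm\Delta(\epsilon,W)$ has level $1-\alpha$ for every $N$, and its length has the optimal order. Its validity requires only centred errors of variance $\sigma^2$.

**Further assumptions.** The first assumption ensures that $g$, on the whole space, determines $\theta$.

**Assumption 1.** $\Psi$ is real, $\int\Psi=1$, and $\Phi$ has no zeros in $\mathbb R^d$.

The second describes the decay of $\Phi$. No symmetry is required.

**Assumption 2.** For $|\omega|\ge\omega_0\ge1$ the function $\Phi$ is smooth, and one of the following holds for all multi-indices $\mathbf a\neq0$.

A. For some $\beta>0$,
$$|\Phi(\omega)|\asymp|\omega|^{-\beta},\qquad|\partial^{\mathbf a}\Phi(\omega)|\le C_{\mathbf a}|\omega|^{-\beta-|\mathbf a|}.$$

B. For some function $Q$ on $[1,\infty)$,
$$\log(1/|\Phi(\omega)|)\asymp Q(|\omega|),\qquad|\partial^{\mathbf a}\log\Phi(\omega)|\le C_{\mathbf a}Q(|\omega|)\,|\omega|^{-|\mathbf a|}.$$
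Here $Q(1)=1$, the ratio $Q(t)/t$ is monotone, and there is $p\in(0,1)$ with $v^p\le Q(vt)/Q(t)\le v^{1/p}$ for all $v,t\ge1$.

The third is what we mean by power-type tails. It is used only where stated.

**Assumption 3.** $\Psi$ is a probability density with $0<\tau(r)\le C\tau(2r)$ for all $r\ge0$.

## 3 Shortest confidence intervals

### 3.1 The horizon

Under Assumption 2.B put $h_j=1/Q^{-1}(j)$ and

$$m=\min\Big\{k\in\mathbb N:\ k\log\Big(2+\frac{kh_k}{R}\Big)\ge\log N\Big\},\qquad\rho=R+\sum_{j=1}^m h_j. \tag{4}$$

**Theorem 2.** *Let Assumption 1 hold. The following relations are uniform in $N$ and $R$.*

*(a) Under Assumptions 2.A and 3,*
$$\mathcal L_N(B_R)\asymp N^{-s/(2s+2\beta)}+\tau(R).$$

*(b) Under Assumptions 2.B and 3,*
$$\mathcal L_N(B_R)\asymp h_m^s+\tau(\rho).$$

*(c) Under Assumption 2.B, if $\Psi$ has absolute moments of all orders and $Q(t)\ge t^{1+c}$ for some $c>0$, then $\mathcal L_N(B_R)\asymp h_m^s$.*

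The first term in (a) does not involve $d$, because the design may concentrate near the point of interest.

### 3.2 Bounded windows

The next result needs no tail condition. Let

$$I=\int_{\mathbb R^d}\frac{\log(1/|\Phi(\omega)|)}{(1+|\omega|)^{d+1}}\,d\omega .$$

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) If $I=\infty$, then $\mathcal L_N(B_R)\to0$ for every fixed $R>0$.*

*(b) If $I<\infty$, then $\mathcal L_N(B_R)\to0$ for some fixed $R$ if and only if $1/\Phi$ extends to an entire function of exponential type.*

Thus an expanding design is indispensable for this class of kernels, with exactly two kinds of exception. The Laplace kernel in the simulations of Bissantz and Birke (2009) is an exception, since $1/\Phi$ is a polynomial. A compactly supported kernel satisfying Assumption 2.A never is, since a zero-free entire function of exponential type is a pure exponential.

### 3.3 Equispaced designs

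Let $\mathcal L_N^{\rm grid}$ be the minimal length when the design consists of the $N$ points of $\delta\mathbb Z^d\cap B_R$.

**Theorem 4.** *Let Assumptions 1 and 3 hold, and let $\delta\le N^{-c}$ for a fixed $c>0$. Then, for large $N$,*

$$\mathcal L_N^{\rm grid}\asymp\begin{cases}(R^d/N)^{s/(2s+2\beta+d)}+\tau(R)&\text{under Assumption 2.A},\\[2pt] h_m^s+\tau(\rho)&\text{under Assumption 2.B}.\end{cases}$$

So the grid is rate optimal in the supersmooth case. In the ordinary smooth case the theorem gives the best window radius, which corresponds to $1/a_n$ in Bissantz and Birke (2009). If $\tau(r)\asymp r^{-\gamma}$ for large $r$, balancing the two terms yields the length $N^{-s/(2s+2\beta+d+ds/\gamma)}$.

## 4 Exponentially decaying inverses and band-limited kernels

When the inverse filter decays exponentially, a window of diameter $O(\log N)$ suffices, and its shape affects the exponent of the rate.

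Consider open convex sets $U\ni0$ such that $1/\Phi$ extends holomorphically to $\mathbb R^d+iU$, with polynomial growth over compact subsets of $U$. If there is one such set, there is a largest (Hörmander, 1983, Theorem 7.4.2). We denote it by $U$ and write
$$U^\circ=\{y:\eta\cdot y\le1\text{ for all }\eta\in U\}$$
for its polar.

**Theorem 5.** *Let Assumptions 1 and 2.A hold, and suppose that $U$ exists. Let $K$ be a compact convex set with $0$ in its interior, and put $t_K=\sup\{t:tU^\circ\subset K\}$. Then*

$$\limsup_{N\to\infty}\frac{\log\mathcal L_N((\log N)K)}{\log N}=-\min\Big\{\frac{s}{2s+2\beta},\ t_K\Big\}.$$

The exponent of an unlimited field of view is therefore retained exactly when $K$ contains $\frac{s}{2s+2\beta}U^\circ$.

For a diffraction-limited instrument $\Phi$ has compact support, so $\theta(0)$ is not identifiable. The natural target is then a smoothed value $\kappa*\theta(0)$, which in the periodic model is estimable at rate $N^{-1/2}$.

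**Theorem 6.** *Let Assumption 3 hold and let $\Phi$ have compact support. Let $\kappa$ be real, with $\Phi_\kappa\in C_c^\infty$, $\Phi_\kappa(0)=1$ and $\Phi\neq0$ on the support of $\Phi_\kappa$. Define $\rho$ by (4) with $h_j\equiv1$. Then the minimal length for $\kappa*\theta(0)$ with window $B_R$ is of exact order $N^{-1/2}+\tau(\rho)$, uniformly in $N$ and $R$.*

## 5 Examples

Table 1 evaluates Theorem 2 for large $N$. In its last two rows,
$$m\asymp\frac{\log N}{\log\big(2+(\log N)^{1-1/\nu}/R\big)}.$$
The Moffat kernel satisfies Assumption 2.B with $Q(t)=t$, because its transform is a multiple of $|\omega|^{\gamma/2}K_{\gamma/2}(|\omega|)$, where $K_{\gamma/2}$ is the modified Bessel function.

| Kernel | Order of $\mathcal L_N(B_R)$ |
|---|---|
| Linnik, $\Phi=(1+\lvert\omega\rvert^\nu)^{-1}$, $0<\nu<2$ | $N^{-s/(2s+2\nu)}+R^{-\nu}$ |
| Stable, $\Phi=e^{-\lvert\omega\rvert^\nu}$, $0<\nu<1$ | $(\log N)^{-s/\nu}+R^{-\nu}$ |
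| Moffat, $\Psi\propto(1+\lvert x\rvert^2)^{-(d+\gamma)/2}$, $\gamma>0$ | $(\log N)^{-s}+(R+\log\log N)^{-\gamma}$ |
| Stable, $1<\nu<2$ | $m^{-s/\nu}+(R+m^{1-1/\nu})^{-\nu}$ |
| Gaussian, $\nu=2$ | $m^{-s/2}$ |

Table 1: Minimal length of an honest confidence interval for $\theta(0)$.

Long-exposure atmospheric blur has $\nu=5/3$. With a fixed window the length is of order $(\log\log N/\log N)^{\min(3s/5,\,2/3)}$, so smoothness beyond $s=10/9$ brings no gain.

The planar Airy pattern has $\tau(r)\asymp1/r$. By Theorem 6, a fixed window gives the length $\log\log N/\log N$ for a smoothed value. The rate $N^{-1/2}$ requires $R$ of order at least $\sqrt N$.

For the Matérn kernel $\Phi=(1+|\omega|^2)^{-\beta/2}$ with $\beta/2\notin\mathbb N$, the set $U$ is the open unit ball. The critical radius in Theorem 5 is $\frac{s}{2s+2\beta}\log N$.

By Lemma 1, the stable and Gaussian rows, together with the Cauchy case $\gamma=1$, have a deterministic meaning. They give the optimal modulus of stability for recovering an initial state in $\Theta$ of the fractional or classical heat equation from one snapshot on a ball, with error $N^{-1/2}$.

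We have not determined sharp constants. For light-tailed supersmooth kernels outside Theorem 2(c), our rate bounds (11) and (12) need not match.

## 6 Appendix: Proofs

**Proof of Lemma 1.** The function
$$F(u)=\sup\{\theta(0):\theta\in\Theta,\ \sup_W|g-u|\le\epsilon\}$$
on $C(W)$ is concave and bounded near $0$. It therefore has a supergradient $\mu$ at $0$. Hence $\theta(0)\le\Delta(\epsilon,W)+\int(g+v)\,d\mu$ whenever $|v|\le\epsilon$. Minimising over $v$ and using $\Theta=-\Theta$ gives (2).

The estimator (3) has mean $\int g\,d\mu$ and variance at most $\alpha\epsilon^2\|\mu\|^2$. Chebyshev's inequality gives the stated coverage.

Conversely, let $\theta\in\Theta$ have $|g|\le(1/2-\alpha)\sigma N^{-1/2}$ on $W$. For any sequential design, the chain rule for relative entropy and Pinsker's inequality bound the total variation distance between $P_\theta$ and $P_{-\theta}$ by $1/2-\alpha$. An honest interval thus contains both $\pm\theta(0)$ with probability at least $1/2-\alpha$. Finally, $\Delta(C\epsilon,W)\le C\Delta(\epsilon,W)$ for $C\ge1$, by scaling $\theta$. □

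**Conventions.** We write $\Delta=\Delta(N^{-1/2},B_R)$. The letter $M$ denotes an arbitrarily large exponent, on which the accompanying constants may depend.

If $F$ is the Fourier transform of a finite measure, $\|F\|_*$ is the total variation of that measure and $F(D)$ is convolution with it. This norm is submultiplicative, invariant under translation and dilation, and at most $C\sum_{|\mathbf a|\le d}\|\partial^{\mathbf a}F\|_2$.

Let $\chi$ be smooth and radial, equal to $1$ on $B_1$ and to $0$ outside $B_2$. Put $\chi_T=\chi(\cdot/T)$ and $\varphi_\lambda=\chi_\lambda-\chi_{\lambda/2}$. Here $\lambda$ runs through $2\lambda_0,4\lambda_0,\dots$, with a constant $\lambda_0\ge4\omega_0$. For $\theta\in\Theta$,

$$\|\theta-\chi_T(D)\theta\|_\infty\le CT^{-s}. \tag{5}$$

Under Assumption 1, define $\ell_0$ and $\ell_\lambda$ by $\Phi_{\ell_0}=\chi_{\lambda_0}/\Phi$ and $\Phi_{\ell_\lambda}=\varphi_\lambda/\Phi$. Wiener's lemma gives $\ell_0\in L^1$. Under Assumption 2.A, integration by parts gives

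$$|\partial^{\mathbf a}\ell_\lambda(x)|\le C\lambda^{\beta+d+|\mathbf a|}(1+\lambda|x|)^{-M}. \tag{6}$$

In that case the distribution $\ell=\ell_0+\sum_\lambda\ell_\lambda$ has transform $1/\Phi$. Outside any neighbourhood of $0$ it is an integrable function with bounded derivatives of all orders.

Under Assumption 2.B, rescaling to $\lambda=1$ gives

$$\|\varphi_\lambda\Phi\|_*\le Ce^{-cQ(\lambda)},\qquad\|\varphi_\lambda/\Phi\|_*\le e^{CQ(\lambda)},\qquad\|\chi_T/\Phi\|_*\le e^{CQ(T)}\quad(T\ge1). \tag{7}$$

Moreover, $h_1=1$, the sequence $jh_j$ is monotone, and $h_k\le h_j\le(k/j)^{1/p}h_k$ for $j\le k$. Together with the minimality of $m$, this yields

$$\prod_{j\le k}h_j\le e^{k/p}h_k^k,\qquad\log N\le m\log(2+mh_m/R)\le C\log N. \tag{8}$$

These facts also hold for $h_j\equiv1$.

**Lemma 7.** *Let Assumption 3 hold. Let $F\in C_c^\infty$ satisfy $F(0)=1$, with $\Phi\ne0$ on its support, and let $\Phi_f=F/\Phi$. Then $\tau_f\le C\tau$. If $G:\mathbb R^d\to[0,1]$ vanishes on $B_r$ and has Lipschitz constant $\delta$, then*

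$$\int fG=-\int\Psi G+o(\tau(r))$$

*as $r\to\infty$ and $\delta\to0$, uniformly in $G$.*

*Proof.* Assumption 3 implies $\tau(r/n)\le Cn^C\tau(r)$ and $\tau(r)\ge c(1+r)^{-C}$. So the class $\mathcal T$ of integrable $u$ with $\tau_u=O(\tau)$ contains $\Psi$ and all Schwartz functions, and is closed under convolution. Since
$$\tau_{u^{*n}}(r)\le n\|u\|_1^{n-1}\tau_u(r/n),$$
we have $\sum_{n\ge1}u^{*n}\in\mathcal T$ whenever $u\in\mathcal T$ and $\|u\|_1<1$.

If $\Phi(\omega_1)\neq0$, the function $E=\chi_t(\cdot-\omega_1)(1-\Phi/\Phi(\omega_1))$ is the transform of a member of $\mathcal T$. For small $t$,
$$\|E\|_*\le C\int\Psi(y)\min(1,t|y|)\,dy<1.$$
Near $\omega_1$ we have $1/\Phi=\Phi(\omega_1)^{-1}\sum_{n\ge0}E^n$. A smooth partition of unity now gives $f\in\mathcal T$.

Both $f$ and $\Psi$ integrate to one, so

$$\int(f*\Psi)G-\int fG-\int\Psi G=\iint f(x)\Psi(y)\,[G(x+y)-G(x)-G(y)]\,dx\,dy.$$

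The bracket vanishes if $|x|,|y|\le r/2$, and its modulus is at most $2\min(1,\delta|x|,\delta|y|)$. The right side is therefore bounded by
$$C\tau(r/2)\int(|f|+\Psi)(x)\min(1,\delta|x|)\,dx=o(\tau(r)).$$
The first term on the left is $O(r^{-M})$, since $f*\Psi$ is a Schwartz function. □

The next lemma carries smallness of $g$ from the window towards the horizon.

**Lemma 8.** *Let Assumptions 1 and 2.B hold, or let $\Phi$ have compact support and $h_j\equiv1$. There are $c_0,c_1>0$ such that, with $n=\lfloor c_0m\rfloor$, every $\theta\in\Theta$ with $|g|\le N^{-1/2}$ on $B_R$ satisfies*

$$|g(x)|\le Ce^{-i}\qquad\text{for }0\le i\le n\text{ and }|x|\le c_1\sum_{i<j\le n}h_j .$$

*Proof.* Let $f(t)=g(t\mathbf e)/\max(1,\|\Psi\|_1)$ for a unit vector $\mathbf e$. We claim that $|f^{(k)}|\le(C/h_k)^k$ for $k\ge1$. In the band-limited case this is Bernstein's inequality. Otherwise Bernstein's inequality and (7) give
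$$|f^{(k)}|\le C(2\lambda_0)^k+C\sum_\lambda(2\lambda)^ke^{-cQ(\lambda)}.$$
The claim follows because $Q(v/h_k)\ge v^pk$ for $v\ge1$ and $\sum_\lambda e^{-cQ(\lambda)/2}<\infty$.

By (8) there is a constant $C_1$ with $|f^{(k)}|\le M_k:=\prod_{j\le k}(C_1/h_j)$ for all $k\ge0$. The sequence $M_k$ is logarithmically convex. Put
$$\mathcal B(t)=\max_{k\ge0}\frac{|f^{(k)}(t)|}{e^kM_k}.$$
Bang's inequality (Nazarov et al., 2004, Lemma 2.1) states that, for every $j\ge1$,

$$\mathcal B(t+u)\le\max\{\mathcal B(t),e^{-j}\}\exp\big(e|u|M_j/M_{j-1}\big).$$

A step of length at most $h_j/(eC_1)$ thus raises the bound $e^{-j}$ to at most $e^{-j+1}$. It suffices to prove $\mathcal B(0)\le e^{-n}$. Only orders $k<n$ matter, and we may assume $n\ge1$.

Put
$$a=C_1/h_{2n},\qquad y=\max\{e^{2/p+4},\,2n/(aR)\},\qquad r=2n/(ay)\le R.$$
Then $M_{2n}\le a^{2n}$, and (8) gives $a^k\le e^{2n/p}M_k$ for $k\le2n$. On $[-r,r]$, the Taylor polynomial of $f$ of degree $2n-1$ is bounded by $N^{-1/2}+(e/y)^{2n}$. Markov's inequality $|P^{(k)}(0)|\le(\deg P)^k\max_{[-1,1]}|P|$ gives, for $k<n$,

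$$|f^{(k)}(0)|\le(ay)^k\big(N^{-1/2}+(e/y)^{2n}\big)\le M_k\big(e^{2n/p}y^nN^{-1/2}+e^{-2n}\big).$$

If $c_0\le1/2$, monotonicity of $jh_j$ and $R\ge R_0$ give $y\le C(2+mh_m/R)$. By (8), $(e^{2/p+2}y)^n\le N^{Cc_0}\le N^{1/2}$ for small $c_0$. Hence $|f^{(k)}(0)|\le2e^{-2n}M_k\le e^{-n}M_k$. □

**Lemma 9.** *Let Assumptions 1 and 2.B hold. There are $C_2,C_3\ge1$, independent of $\lambda_0$, such that for $|\theta|\le1$ and $r\ge C_2Q(\lambda)/\lambda$,*

$$|\varphi_\lambda(D)\theta(0)|\le e^{C_3Q(\lambda)}\sup_{B_r}|g|+C(\lambda r)^{-M}.$$

*Proof.* Put $q=Q(\lambda)$ and $w=A\sqrt q/\lambda$, where $A$ is a large constant. Split $\varphi_\lambda$ into $O(q^{d/2})$ smooth pieces $F$ with $|\partial^{\mathbf a}F|\le C_{\mathbf a}w^{|\mathbf a|}$, each supported within distance $1/w$ of a point $\omega_1\in\operatorname{supp}\varphi_\lambda$. Fix one piece and define

$$\zeta=\nabla\log\Phi(\omega_1),\qquad v=w(\omega-\omega_1),\qquad\Gamma(\omega)=\frac{\exp(-\zeta\cdot v/w-|v|^2/2)}{\Phi(\omega_1)},\qquad P=\Gamma\Phi .$$

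By Assumption 2.B, $|\zeta|/w\le C\sqrt q/A$ and $1/|\Phi(\omega_1)|\le e^{Cq}$, with $C$ independent of $A$.

On $|\omega-\omega_1|\le\lambda/4$ we have $P=\exp(E(v)-|v|^2/2)$, where $E$ and $\nabla E$ vanish at $0$. The derivatives of $E$ of order $k\ge2$ are at most $C_kq(\lambda w)^{-k}\le C_k/A^2$. For large $A$, therefore, every $v$-derivative of $P$ is $O(e^{-|v|^2/8})$ on this ball, and every $v$-derivative of $F/P$ is $O(1)$.

On $|\omega-\omega_1|\ge\lambda/8$ we have $|v|\ge A\sqrt q/8$. For large $A$, every $v$-derivative of $\Gamma$ is $O(e^{-|v|^2/8})$ there.

Fix such an $A$. With $\tilde\chi=\chi_{\lambda/8}(\cdot-\omega_1)$ and $\Phi_f=F/P$, we obtain

$$\|P\|_*\le\|\tilde\chi P\|_*+\|(1-\tilde\chi)\Gamma\|_*\|\Psi\|_1\le C,\qquad\tau_f(t)\le C(1+t/w)^{-M}.$$

The function $\Gamma$ is the transform of a Gaussian with modulus

$$\frac{(2\pi w^2)^{-d/2}}{|\Phi(\omega_1)|}\exp\Big(\frac{|\operatorname{Re}\zeta|^2-|x+\operatorname{Im}\zeta|^2}{2w^2}\Big)\le e^{Cq}w^{-d}e^{-|x|^2/(4w^2)}.$$

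If $C_2$ is large, $r^2/w^2$ is a large multiple of $q$. So for $|x|\le r/2$,

$$|P(D)\theta(x)|=|\Gamma(D)g(x)|\le e^{Cq}\sup_{B_r}|g|+Ce^{-r^2/(64w^2)}.$$

For all other $x$ we have $|P(D)\theta(x)|\le\|P\|_*\le C$. Since $F(D)\theta=f*P(D)\theta$, it follows that

$$|F(D)\theta(0)|\le e^{Cq}\sup_{B_r}|g|+C(w/r)^M.$$

Finally, $q\le\lambda r$ and $w/r\le A(\lambda r)^{-1/2}$. Summing over the pieces and enlarging $M$ proves the lemma. □

**Proof of Theorem 2.**

*Step 1: part (a).* Let $T\asymp N^{1/(2s+2\beta)}$ be one of the values of $\lambda$, and put $\ell_{\le T}=\ell_0+\sum_{\lambda\le T}\ell_\lambda$. Then $\chi_T(D)\theta=\ell_{\le T}*g$. By (6), $\|\ell_{\le T}\|_1\le CT^\beta$ and $\int_{|x|>R_0}|\ell-\ell_{\le T}|\le CT^{-s}$. With (5), this shows for every window $W\supset B_{R_0}$, without Assumption 3, that

$$cN^{-s/(2s+2\beta)}\le\Delta(N^{-1/2},W)\le CN^{-s/(2s+2\beta)}+C\int_{W^c}|\ell(-y)|\,dy. \tag{9}$$

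The lower bound comes from $\theta(x)=cT^{-s}\cos(Tx_1)$. For $W=B_R$ the integral is $O(\tau(R))$, by Lemma 7 and (6).

Let $G_r=G(\cdot/r)$, where $G$ is smooth and even, $0\le G\le1$, $G=0$ on $B_1$ and $G=1$ outside $B_2$. Take $\theta=\ell*G_r$ with $r=A(R+1)$. Since $\|\ell_\lambda*G_r\|_\infty\le C\lambda^\beta(\lambda r)^{-M}$, we have $\theta\in C\Theta$ and $\theta(0)=\int\ell_0G_r+O(r^{-M})$. For large $A$, Lemma 7 gives $|\theta(0)|\ge c\tau(R)$. As $g=G_r$ vanishes on $B_R$, this proves (a).

*Step 2: the upper bound under Assumption 2.B.* Let $\theta\in\Theta$ and $|g|\le N^{-1/2}$ on $B_R$. With $n$ from Lemma 8, put
$$H=\sum_{j\le n}h_j,\qquad r_i=\max\Big\{R,\ c_1\sum_{i<j\le n}h_j\Big\}.$$
Then $\rho\asymp R+H$, and for $i\le n$,

$$\rho\le C(r_i+i),\qquad\sup_{B_{r_i}}|g|\le N^{-1/2}+Ce^{-i}\,\mathbf 1\{c_1H>R\}.$$

Taking $i=\lceil\sqrt H\,\rceil$ gives $r_i\ge c\rho$. Thus, for each fixed $f\in L^1$,

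$$|f*g(0)|\le C\big(N^{-1/2}+\rho^{-M}+\tau_f(c\rho)\big). \tag{10}$$

With $f=\ell_0$ this controls the low frequencies of $\theta$.

For the high frequencies we may assume that $m$ is large, since otherwise $\Delta\le1\le Ch_m^s$. For $\lambda\le c_2/h_m$ take
$$i=\big\lceil(C_3+1)Q(\lambda)+\sqrt H\,\big\rceil.$$
Since $Q(\lambda)\le c_2^pm$ and $H\le n$, the ratio $i/n$ is as small as we wish when $c_2$ is small and $m$ is large.

We check that $r_i\ge C_2Q(\lambda)/\lambda$. If $Q(t)/t\to0$, this follows from $r_i\ge R_0$ once $\lambda_0$ is large. Otherwise, monotonicity of $Q(t)/t$ gives $jh_j\ge cQ(\lambda)/\lambda$ for $j\ge Q(\lambda)$. Then
$$r_i\ge c\,\frac{Q(\lambda)}{\lambda}\log\frac{n}{i+1},$$
which suffices.

It follows that $Q(\lambda)+\rho\le C\lambda r_i$. Lemma 9 gives

$$|\varphi_\lambda(D)\theta(0)|\le e^{C_3Q(\lambda)}N^{-1/2}+Ce^{-Q(\lambda)-c\sqrt\rho}+C\rho^{-M}/Q(\lambda).$$

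Since $m\le C\log N$, for small $c_2$ the first terms sum to $O(N^{-1/4})$. This is $O(h_m^s)$, because $h_m\ge m^{-1/p}$. Adding (10), and (5) for the frequencies above $c_2/h_m$, we get

$$\Delta\le C\big(h_m^s+\tau_{\ell_0}(c\rho)+\rho^{-M}\big). \tag{11}$$

Lemma 7 now gives the upper bound in (b). In (c), $\ell_0$ is a Schwartz function and $\rho\ge mh_m\ge h_m^{-c}$, so (11) is $O(h_m^s)$.

*Step 3: the resolution term.* Put $T=1/h_m$ and $y=mh_m/R$. Let $\mu$ satisfy (2) with $\epsilon=N^{-1/2}$, so that $\|\mu\|\le\sqrt N\le(2+y)^{m/2}$. Let $\mathbf e_1$ be the first unit vector and $F(t)=\int e^{-it\,\mathbf e_1\cdot z}\mu(dz)$. Applying (2) to sines and cosines gives

$$|1-F(t)\Phi(t\mathbf e_1)|\le C\Delta\,(1+|t|)^s.$$

In particular, $|F|\le e^{Cm}$ on $[-T,T]$.

We claim that $|F(AT)|\le e^{Cm\log A}$ for all $A\ge2$, with $C$ independent of $A$. If $y\le2(eA)^2$, this follows from the bound on $\|\mu\|$. Otherwise, on $[-AT,AT]$, the function $F$ differs from its Taylor polynomial of degree $m-1$ by at most
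$$\|\mu\|(eRAT/m)^m\le(2y)^{m/2}(eA/y)^m\le1.$$
By the Chebyshev bound on the growth of polynomials, the value of that polynomial at $AT$ is at most $(2A)^m$ times its maximum on $[-T,T]$. This proves the claim.

On the other hand, $|\Phi(AT\mathbf e_1)|\le e^{-cA^pm}$ for $A\ge\omega_0$. For a large fixed $A$ we get $|F(AT)\Phi(AT\mathbf e_1)|\le1/2$, whence

$$\Delta\ge ch_m^s. \tag{12}$$

No tail condition was used, so (c) is proved.

*Step 4: the horizon term.* By (12) we may assume $T\ge2\lambda_0$. We construct a signal whose blurred version is close to the indicator of the region beyond the horizon.

Choose an even, smooth, compactly supported probability density $u_0$, dilated so much that $\|(1-\chi_{1/4})\Phi_{u_0}\|_*\le e^{-1}$. As in the classical construction of non-quasi-analytic bump functions, define for a large integer $A$

$$\Phi_u(\omega)=\prod_{j=1}^m\Phi_{u_0}(h_j\omega)^A,\qquad V=\chi_T\Phi_u/\Phi.$$

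Then $u$ is an even probability density supported in $B_{CA\rho}$.

On the support of $\varphi_\lambda$, each factor with $j\le Q(\lambda)$ can be replaced by $((1-\chi_{1/4})\Phi_{u_0})(h_j\omega)$. If $\lambda\le4T$, there are at least $cQ(\lambda)$ such indices $j\le m$. If $\lambda>4T$, then $\varphi_\lambda V=0$. On the support of $1-\chi_T$ all factors can be replaced. By (7), for large $A$,

$$\|\varphi_\lambda V\|_*\le Ce^{-Q(\lambda)},\qquad\|(1-\chi_T)\Phi_u\|_*\le Ce^{-Am}. \tag{13}$$

Let $r=A'\rho$, with $A'$ large compared with $A$, and put
$$\theta_1=V(D)G_r,\qquad g_1=\Psi*\theta_1=\chi_T(D)(u*G_r).$$
The function $u*G_r$ vanishes on $B_{r/2}$, equals $1$ outside $B_{3r}$, and has Lipschitz constant $O(1/r)$. By (13), $\theta_1\in C\Theta$, and $|g_1|\le Ce^{-Am}$ on $B_{r/2}$.

The multiplier $(1-\chi_{\lambda_0})V$ has bounded norm and vanishes on $B_1$, so it maps $G_r$ to a function of size $O(r^{-M})$. Hence Lemma 7 gives, for large $A'$,

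$$|\theta_1(0)|=\Big|\int\ell_0\,(u*G_r)\Big|+O(r^{-M})\ge c\tau(\rho).$$

It remains to make the blurred signal smaller on $B_R$, which we do with the usual majority polynomial. Let $b$ be the squared characteristic function of an even density on $B_{1/2}$. Then $0\le b\le1$ and $1-b(x)\le|x|^2$. Fix $a$ such that $b\le1/(4e)$ outside $B_a$. For an integer $k$ put

$$\eta(x)=P\big\{\mathrm{Bin}(2k,\,b(2ax/r))>k\big\}.$$

This is a polynomial of degree $2k$ in $b(2ax/r)$. Consequently

$$\operatorname{supp}\Phi_\eta\subset B_{4ak/r},\qquad\eta\le e^{-k}\text{ outside }B_{r/2},\qquad1-\eta(x)\le(4a|x|/r)^{2k}. \tag{14}$$

Take $k=Am$ and $A'\ge12aA$. Since $\rho\ge mh_m$, we have $4ak/r\le T$. So $g_2=\eta g_1$ has spectrum in $B_{3T}$, and $\|g_2\|_\infty\le Ce^{-Am}$. Put $\theta_2=(\chi_{4T}/\Phi)(D)g_2$. Then $\Psi*\theta_2=g_2$, and (7) gives $\theta_2\in Ce^{-m}\Theta$ for large $A$.

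On $B_R$, by (14) and (8),

$$|\Psi*(\theta_1-\theta_2)|=|(1-\eta)g_1|\le C\Big(\frac R{3\rho}\Big)^m\le C\Big(2+\frac{mh_m}R\Big)^{-m}\le\frac CN .$$

Thus $\Delta\ge c\tau(\rho)-Ce^{-m}$. By (12), $e^{-m}\le Ch_m^s\le C\Delta$, and (b) follows. □

**Proof of Theorem 3.** Under Assumption 2.A, $I$ is finite. Under Assumption 2.B, the identity
$$\int_1^\infty\frac{dt}{Q^{-1}(t)}=\int_1^\infty\frac{Q(t)-1}{t^2}\,dt$$
shows that $I=\infty$ if and only if $\sum h_j=\infty$. In that case $m$ and $\rho$ tend to infinity for fixed $R$, and (11) proves (a).

Now let $I<\infty$. There are probability densities $u_n$, with supports shrinking to $\{0\}$, such that the functions $v_n$ defined by $\Phi_{v_n}=\Phi_{u_n}/\Phi$ have integrable derivatives of all orders. Under Assumption 2.A, any smooth $u_n$ will do. Under Assumption 2.B, take $\Phi_{u_n}(\omega)=\prod_{j\ge n}\Phi_{u_0}(h_j\omega)^A$ and argue as for (13). In both cases $\Psi*v_n=u_n$.

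Suppose that $\mathcal L_N(B_R)\to0$. Then $\Delta(0,B_R)=0$. For large $|y|$, the signal $v_n(\cdot-y)$ has $g=0$ on $B_R$, so $v_n(-y)=0$. Thus each $v_n$ has compact support, and $1/\Phi=\Phi_{v_n}/\Phi_{u_n}$ is meromorphic. Since $\Phi_{u_n}\to1$ locally uniformly on $\mathbb C^d$, it is entire. An entire quotient of two functions of exponential type has exponential type, by Lindelöf's theorem applied on complex lines through $0$.

Conversely, let $1/\Phi$ be entire of exponential type. By the Paley–Wiener theorem, all $v_n$ are supported in one ball $B_R$. If $g=0$ on $B_R$, then $u_n*\theta(0)=v_n*g(0)=0$ for all $n$, so $\theta(0)=0$. Since $\Theta$ is compact under locally uniform convergence, $\Delta(\epsilon,B_R)\to\Delta(0,B_R)=0$ as $\epsilon\to0$. □

**Proof of Theorem 4.** Repeat the proof of Lemma 1 with Euclidean $\mathbb R^N$ in place of $C(W)$ and the estimator $\sum\mu_iY_i$. This shows

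$$\mathcal L_N^{\rm grid}\asymp\sup\Big\{\theta(0):\ \theta\in\Theta,\ \sum_ig(z_i)^2\le1\Big\}.$$

The lower bounds of Theorem 2 apply to the grid, and $\delta^d\asymp R^d/N$.

Under Assumption 2.B, $g$ is uniformly Lipschitz. If $\sum g(z_i)^2\le1$ and $t=\max_{B_R}|g|$, then either $t\le C\delta$ or $t^2(t/\delta)^d\le C$. Hence $t\le CN^{-c'}$ for some $c'\in(0,1/2)$. Replacing $N$ by $N^{2c'}$ in (4) changes $m$, $h_m$ and $\rho$ by bounded factors, because $jh_j$ is monotone. Theorem 2(b) gives the claim.

Under Assumption 2.A, let $T$ be the largest value of $\lambda$ not exceeding $\delta^{-d/(2s+2\beta+d)}$, and put $g_T=\chi_{2T}(D)g$. From $\|\varphi_\lambda\Phi\|_*\le C\lambda^{-\beta}$ and (5) we get $\|g-g_T\|_\infty\le CT^{-s-\beta}$. The product $\ell_{\le T}(-\cdot)\,g_T$ has spectrum in $B_{6T}$, and $6T<2\pi/\delta$. Poisson summation gives

$$\theta(0)=\delta^d\sum_{z\in\delta\mathbb Z^d}\ell_{\le T}(-z)g(z)+O(T^{-s}).$$

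By the Cauchy–Schwarz inequality, the points in $B_R$ contribute at most $C\delta^{d/2}T^{\beta+d/2}\le CT^{-s}$.

The other points contribute $O(\tau(R))$. For the $\ell_\lambda$ this follows from (6). For $\ell_0=\chi_{2\lambda_0}(D)\ell_0$, the maxima over unit cubes are bounded by the convolution of $|\ell_0|$ with a rapidly decreasing function, so Lemma 7 applies.

For the remaining lower bound take $\Phi_\theta=cT^{-s-d}\varphi_T$. Then $|\theta(0)|\asymp T^{-s}$ and $|g(x)|\le CT^{-s-\beta}(1+T|x|)^{-M}$. Hence $\sum g(z_i)^2\le CT^{-2s-2\beta}(T\delta)^{-d}\le C$. □

**Proof of Theorem 5.** Let $\|y\|=\max_{\eta\in K^\circ}\eta\cdot y$ be the gauge of $K$. For $t>0$, we show that the following statements are equivalent.

(i) $t\le t_K$. By polarity, this says that the interior of $tK^\circ$ lies in $U$.

(ii) For each $t'\in(0,t)$ there are $C$ and $k$ with $|\ell*u(-y)|\le C\|u\|_{C^k}e^{-t'\|y\|}$ for all $y$ and all $u\in C_c^\infty(B_1)$.

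(iii) For each $t'\in(0,t)$ there is $C$ with $|\ell(-y)|\le Ce^{-t'\|y\|}$ for $|y|\ge2$.

Given (i), write $\ell*u(-y)=(2\pi)^{-d}\int e^{i\omega\cdot y}\Phi_u(\omega)/\Phi(\omega)\,d\omega$. Shifting the integration to $\mathbb R^d+i\eta$, with $\eta\in t'K^\circ$ maximising $\eta\cdot y$, gives (ii).

Given (ii), let $u$ be a smooth kernel of order $M$ with bandwidth $\delta\le1$. Since $\ell$ has bounded derivatives away from $0$,
$$|\ell(-y)|\le C\delta^M+C\delta^{-k-d}e^{-t'\|y\|}.$$
Choosing $\delta=e^{-t'\|y\|/(M+k+d)}$ with $M$ large gives (iii).

Given (iii), $\ell$ is the sum of a compactly supported distribution and an exponentially decaying function. Its transform therefore extends over the interior of $tK^\circ$ with polynomial growth, which is (i).

Now put $W_N=(\log N)K$. By (iii), the integral in (9) is $O(N^{-t})$ for every $t<t_K$. This proves the upper bound.

Conversely, suppose that $\mathcal L_N(W_N)\le N^{-t}$ for all large $N$. For $u\in C_c^\infty(B_1)$ and a fixed large $k$, the signal $\ell*u(\cdot-y)$ lies in $C\|u\|_{C^k}\Theta$. Its blurred version $u(\cdot-y)$ vanishes on $W_N$ if $\|y\|\ge\log N+C$. Taking the largest such $N$ in Lemma 1 gives (ii), so $t\le t_K$. The lower bound in (9) completes the proof. □

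**Proof of Theorem 6.** Lemma 1 holds, with the same proof, for the functional $\kappa*\theta(0)$. Let $\Phi_f=\Phi_\kappa/\Phi$, so that $\kappa*\theta=f*g$. Inequality (10) used only Lemma 8. Together with Lemma 7 it gives the upper bound.

Constant signals give the lower bound $cN^{-1/2}$. This also settles the case of bounded $\rho$, in which $N$ is bounded.

For large $\rho$, use (14) with $k=\lceil\rho\rceil$ and $r=Ak$, where $A\ge12a$ is so large that $\Phi\ne0$ on $B_{16a/A}$. Put
$$g=1-\eta,\qquad\theta=(\chi_{8a/A}/\Phi)(D)g.$$
Then $\theta\in C\Theta$ and $\Psi*\theta=g$. On $B_R$ we have $0\le g\le(R/(3\rho))^m\le1/N$.

The derivative of the binomial tail with respect to the success probability is $O(\sqrt k)$. So the even function $G=(g-4^{-k})_+$ has Lipschitz constant $O(k^{-1/2})$. It vanishes on $B_{r/(8a)}$ and is at least $1/2$ outside $B_{r/2}$. Lemma 7 yields

$$|\kappa*\theta(0)|=\Big|\int fG\Big|+O(4^{-k})\ge c\,\tau(\rho).\qquad\square$$
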